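# Guarantees on Nearest-Neighbor Condensation in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract** Hart's CNN algorithm condenses the training set of a nearest-neighbor classifier by scanning it and keeping the points it misclassifies. In a bad order, it keeps all $n$ points even when the number $\kappa$ of nearest-enemy points is two. We ask whether shuffling the input yields a guarantee close to the $O(\kappa)$ bound that the RSS algorithm obtains by sorting. The answer is no. In every fixed dimension $d\ge2$, the worst-case expected selection size is $(\log n)^{\Theta(\kappa)}$ for $16\le\kappa\le(\log n)^{1-\varepsilon}$. It reaches $n^{1/2-\varepsilon}$ on planar sets with only $O_\varepsilon(\log n)$ border points. The exponent $1/2$ is optimal, as the expected size is always $O(\kappa\sqrt{n\log n})$. These bounds do not depend on the spread of the points.

## 1 Introduction

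A *training set* is a set $P\subset\mathbb R^d$ of $n$ points, each belonging to a *class*. The *nearest-neighbor* (NN) *rule* over a subset $R\subseteq P$ assigns to a query the class of the closest point of $R$. The goal of *condensation* is to find a small subset that is *consistent*, meaning that it assigns every point of $P$ its true class.

The oldest algorithm for this task is Hart's CNN [9], whose output depends on the order of the input. Flores-Velazco and Mount [6] list this dependence among its drawbacks. Their algorithm RSS sorts the points by distance to the other classes, and selects $O(\kappa)$ of them, where $\kappa$ is the number of nearest-enemy points.

Shuffling is a common substitute for sorting in incremental geometric algorithms, and it often costs only a logarithmic factor. *Does CNN select $O(\kappa\log n)$ points from a shuffled training set? If not, how many can it select?*

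### 1.1 Preliminaries

We use the terminology of [6]. Points of different classes are *enemies*. The *nearest enemy* (NE) of $p$ is $\mathrm{ne}(p)$, and $\mathsf d_{\rm ne}(p)=\|p-\mathrm{ne}(p)\|$ is the *NE distance* of $p$. The *NE points* are the points $\mathrm{ne}(p)$ for $p\in P$, and $\kappa$ is their number. The *border points* are the endpoints of Delaunay edges joining enemies, and $k$ is their number. Every NE point is a border point, so $\kappa\le k$ [6].

We assume that $P$ has at least two classes and is in general position, with distinct pairwise distances. Hidden constants may depend on $d$, but not on the number of classes. Logarithms are base 2, and $n\ge4$.

### 1.2 Related work

Finding a minimum consistent subset is NP-hard [12], so heuristics are used in practice. Their analysis in terms of $\kappa$ and $k$ began in [6] and continued in [5, 7].

For CNN, Christiansen [3] gave a bound in terms of a margin in a feature space. The closest result to ours is due to Flores-Velazco [5], who proved a bound of $O(\kappa\log(1/\gamma))$ for the heuristic SFCNN. Here $\gamma$ is the smallest NE distance divided by the diameter. His argument applies equally to CNN in any order.

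Bounds that hold for every order must depend on such a numerical parameter. On the sequence $(-1/3)^i$, labeled by sign (see [4]), CNN selects every point although $\kappa=k=2$. CNN is often described with a random order [13], but we know of no bound in terms of $\kappa$ or $k$ that uses this randomness. A single pass of CNN is the online learner IB2 [1]. Dasgupta and So [4] study the related learner that stores every example.

Several of our tools are standard. Partitions into cones go back to Stone [11], and the angular argument around NE points is from [6]. Theorem 2 adapts the first-moment bound for monotone subsequences [8], and Lemma 8 is in the spirit of backwards analysis [10]. Lemma 12 is a randomized analogue of the bound in [6] on the number of representatives of a point in the FCNN heuristic.

### 1.3 Our contributions

The table gives the worst-case expected selection size of shuffled CNN over training sets with at most $\kappa$ NE points. Here $d\ge2$ and $\varepsilon>0$ are fixed, and $n$ is large.

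| Passes | Upper bound | Lower bound | Range of the lower bound |
|---|---|---|---|
| one or all | $(\log n)^{O(\kappa)}$ | $(\log n)^{\Omega(\varepsilon\kappa)}$ | $16\le\kappa\le(\log n)^{1-\varepsilon}$ |
| one | $O(\sqrt{\kappa n})$ | $\sqrt{\kappa n}/n^{\varepsilon}$ | $C_\varepsilon\log n\le\kappa\le n$ |
| all | $O(\kappa\sqrt{n\log n})$ | $\sqrt{\kappa n}/n^{\varepsilon}$ | $C_\varepsilon\log n\le\kappa\le n$ |

All bounds hold with $k$ in place of $\kappa$, and whether the input is shuffled once or before every pass. We also show that the expected number of passes is $O(\kappa\log n)$.

In particular, there are two-class planar sets on which RSS selects $O(\log n)$ points and shuffled CNN selects at least $n^{0.49}$ in expectation. These sets have a very large spread, which the bound of [5] shows to be necessary.

## 2 Results on condensation size

We first bound what a given number of passes can select. We then give the lower bounds, and finally analyze the complete algorithm.

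### 2.1 The shuffled algorithm

A point is *misclassified* by $R$ if $R$ is empty or its nearest neighbor in $R$ is an enemy.

> **Algorithm 1:** Condensed Nearest-Neighbor
> **Input:** Training set $P$. **Output:** Consistent subset $R$.
> 1. Set $R\gets\varnothing$.
> 2. Visit each $p\in P$ in turn, and add $p$ to $R$ if it is misclassified.
> 3. If this pass added a point, go to step 2. Otherwise, return $R$.

We describe the random order in continuous time. Pass $i$ visits $p$ at time $i-1+\theta_{p,i}$, where $\theta_{p,i}$ is uniform in $(0,1)$ and different points are independent. For a given $p$, the values $\theta_{p,i}$ are all equal if we shuffle once, and independent if we reshuffle. We let the passes continue forever, which does not change the output.

Partition the nonzero vectors into $O(1)$ cones of angular diameter at most $\pi/6$. A *chain* consists of all points $p$ with a given nearest enemy $q$ and with $p-q$ in a given cone. The nonempty chains partition $P$. Let $K=O(\kappa)$ be their number.

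**Lemma 1.** *Let $x,y$ lie in the same chain. If $y$ is misclassified by a set containing $x$, then $\mathsf d_{\rm ne}(y)<0.6\,\mathsf d_{\rm ne}(x)$.*

*Proof.* Place their nearest enemy at the origin. Since $y$ is misclassified, $\|x-y\|\ge\|y\|$. The law of cosines gives $\|x\|\ge2\cos(\pi/6)\|y\|=\sqrt3\|y\|$. ∎

Lemma 1 suggests the bound $O(\kappa\log n)$. If every visited point were stored, a point could be misclassified only when it sets a new minimum NE distance in its chain. In random order, this happens $O(\log n)$ times per chain in expectation. But CNN discards points, so the lemma only says that its selections in each chain form a decreasing subsequence.

**Theorem 2.** *With probability at least $1-n4^{-\sqrt n}$, for every $1\le Q\le n$ the first $Q$ passes select fewer than $6\sqrt{KnQ}$ points. In particular, the first pass selects $O(\sqrt{\kappa n})$ points in expectation.*

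*Proof.* Fix $Q$, and let $n_j$ be the size of chain $j$. For $m_j$ given points of this chain to be selected, they must be visited in decreasing order of NE distance. Summing over the numbers $u_i$ of them selected in each pass, this has probability at most
$$\sum_{u_1+\dots+u_Q=m_j}\ \prod_i\frac1{u_i!}=\frac{Q^{m_j}}{m_j!}.$$
Visit times in different chains are independent. Hence the probability of at least $m$ selections is at most
$$\sum_{m_1+\dots+m_K=m}\prod_j\frac{(n_jQ)^{m_j}}{(m_j!)^2}\le\left(\frac{\big(\sum_j\sqrt{n_jQ}\big)^m}{m!}\right)^2\le\left(\frac{e\sqrt{KnQ}}m\right)^{2m}.$$
For $m=\lceil6\sqrt{KnQ}\rceil$, this is at most $4^{-\sqrt n}$. A union bound over $Q$ completes the proof. ∎

### 2.2 A bad training set

One selection can cause several farther points to become misclassified, and selecting each of these can do the same. We use this to make CNN traverse a tree, at a price of eight border points per *level*.

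Let $T$ be a rooted tree whose children are ordered from left to right, which also orders each level. Give its nodes positive integer weights $w$. For a node $v$, let $v_1,\dots,v_\ell=v$ be the path from the root, and let $S_i$ be the total weight of the right siblings of $v_1,\dots,v_i$. Define
$$\mathrm{cost}(v)=\sum_{i=1}^{\ell}\frac{S_i}{w(v_i)}.$$

**Lemma 3.** *Let $T$ have $M\ge2$ levels and total weight $W$. For every $n\ge6400M^5W$, there is a two-class set of $n$ points in the plane, with at most $8M$ border points, on which the first pass selects in expectation at least*
$$\frac18\sum_{v\in T}e^{-8\,\mathrm{cost}(v)}\quad\text{points.}$$

*Proof.* Multiply all weights by $256M^2$. This preserves the costs, and the total weight becomes $W'=256M^2W$.

*The arrangement.* Let $L_i$ list the nodes of level $i$ from right to left, with the root on level 1. Introduce *anchors* $a_i$ and *rings* $C_i,C_i'$, and form the list
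$$a_1,C_1,C_1',L_1,\ \ a_2,C_2,C_2',L_2,\ \ \dots,\ \ a_M,C_M,C_M',L_M.$$
Counting each node as one item, place the $j$-th item at distance $\Lambda^j$ from the origin, where $\Lambda$ is sufficiently large. The items $C_i'$ and $L_i$ have class $i\bmod2$, while $a_i$ and $C_i$ have the other class.

Each ring consists of four equally spaced points. Anchors and nodes are called *sites*. In degrees, the polar angle of $a_i$ is $90i+135-i/M$. A node $v$ of level $i$ has polar angle $90i+\mathrm{post}(v)/|T|$, where $\mathrm{post}(v)$ is its postorder number.

For large $\Lambda$, every site $x$ and every set $S$ of other sites have two properties.

- **(a)** Sites preceding $x$ are closer to $x$ than sites following $x$. Among sites following $x$, earlier ones are closer.
- **(b)** If some site of $S$ precedes $x$ and makes an acute angle with $x$ at the origin, then the last such site is the nearest neighbor of $x$ in $S$.

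Property (a) follows from the triangle inequality. For (b), let $y$ be that site and $\alpha$ its angle. For large $\Lambda$,
$$\|x-y\|^2-\|x\|^2=\|y\|^2-2\|x\|\|y\|\cos\alpha\le-\|x\|\|y\|\cos\alpha.$$
The corresponding quantity is positive for sites at a non-acute angle. It is at least $-2\|x\|\|y\|/\Lambda$ for sites preceding $y$. Together with (a), this proves (b).

Replace each node $v$ by a tiny cluster of $w(v)$ points. Replace each anchor by a tiny cluster of at least $16W'M^2$ points, so that there are $n$ points in total. This is possible since $W'+8M+16W'M^3\le6400M^5W$. Finally, perturb into general position, preserving all the strict comparisons above.

A site is *visited* or *selected* when one of its points is. Once a site is selected, all its points remain correctly classified.

*Border points.* No Delaunay edge joins a point $x$ preceding a ring to a point $y$ following it. To see this, scale the ring to radius 1, so that $\|x\|\le0.01$ and $\|y\|\ge100$. Any disk with $x$ and $y$ on its boundary contains a disk of radius 10 centered at $x+10u$, for some unit vector $u$. Up to the perturbation, some ring point is within $45^\circ$ of $u$. Its distance from that center is at most $\sqrt{101-10\sqrt2}+0.01<9.4$, so the disk is not empty.

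Along the list, the class changes only between $C_i$ and $C_i'$. Thus only the $8M$ ring points can be border points.

*Which nodes are misclassified.* Suppose that all anchors are selected and no ring point is. By (a), the root is nearest to its enemy $a_1$ until it is selected.

Now take an unselected node $v$ of level $i\ge2$, and read the sites backwards from $v$:

1. The nodes to its right on level $i$ have its class and make acute angles with it.
2. The anchor $a_i$ makes an obtuse angle with it.
3. A node $u$ of level $i-1$ is an enemy. Its angle with $v$ is acute exactly when $\mathrm{post}(u)>\mathrm{post}(v)$, that is, when $u$ is the parent of $v$ or lies to the parent's right.
4. The anchor $a_{i-1}$ has the class of $v$ and makes an acute angle with it.

By (b), we obtain the following rule.

> **(∗)** The node $v$ is misclassified if and only if no node to its right on level $i$ is selected, and its parent or a node to the parent's right on level $i-1$ is selected.

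*The start.* Let $t_0=1/(4W')$, and consider three events:

- No ring point is visited before time $1/(32M)$.
- No node is visited before time $t_0$.
- Every anchor is visited in each of the $M$ equal subintervals of $(0,t_0)$.

They fail with probabilities at most $1/4$, $1/4$ and $M^2e^{-4M}\le1/4$, respectively. So all three hold with probability at least $1/4$, and we condition on this. The visit times of the node points are now independent and uniform in $(t_0,1)$.

Before $t_0$, some anchor is misclassified unless all are selected. This is clear if none is selected. If $a_i$ is selected and $a_{i+1}$ is not, then $a_{i+1}$ is misclassified by (b). Otherwise, the selected anchors are $a_j,\dots,a_M$ with $j>1$, and $a_{j-1}$ is misclassified by (a). Each subinterval therefore adds an anchor while any is missing, and all are selected by time $t_0$.

*Reaching a node.* Fix $v$, with path $v_1,\dots,v_\ell$. Let $t_i$ be the first visit to $v_i$ in $(t_{i-1},1)$, or $1$ if there is none. We have $\Pr[t_i-t_{i-1}>\tau]\le(1-\tau)^{w(v_i)}$ for $0\le\tau\le1$, so $\mathbb E[t_i-t_{i-1}]\le1/w(v_i)$. By Markov's inequality, with probability at least $1/2$ both
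$$t_\ell-t_0\le\frac1{64M}\qquad\text{and}\qquad\sum_iS_i(t_i-t_{i-1})\le4\,\mathrm{cost}(v).$$

Fix such times, noting that $t_\ell\le1/(32M)$. Each point in a right sibling of $v_i$ avoids the interval $(t_{i-1},t_\ell]$ with probability at least $e^{-2(t_\ell-t_{i-1})}$. These events are independent. Over all $i$, they hold together with probability at least
$$\exp\Big(-2\sum_iS_i(t_i-t_{i-1})\Big)\ge e^{-8\,\mathrm{cost}(v)}.$$

In that case, we claim that $v_i$ is selected at time $t_i$, and that no node to its right on level $i$ is selected by time $t_\ell$. This holds for the root. Assume it for $i-1$. By (∗), up to time $t_\ell$, a node equal to or to the right of $v_i$ can be misclassified only if its parent is $v_{i-1}$, and only after $t_{i-1}$. The right siblings of $v_i$ are not visited in this period. So no node to the right of $v_i$ is selected, and (∗) shows that $v_i$ is selected at time $t_i$.

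Altogether, $v$ is selected with probability at least $\frac14\cdot\frac12\cdot e^{-8\,\mathrm{cost}(v)}$. Summing over $v$ proves the lemma. ∎

A complete tree shows that no fixed power of $\log n$ suffices for all constant $k$.

**Theorem 4.** *For large $n$ and $16\le k\le\log n$, there is a two-class planar set of $n$ points, with at most $k$ border points, on which the first pass selects in expectation at least*
$$\frac18\left(\frac{\log n}{e^8k}\right)^{\lfloor k/8\rfloor-1}\quad\text{points.}$$

*Proof.* Let $m=\lfloor k/8\rfloor-1$ and $b=\lfloor\log n/(4m)\rfloor$. Then $b\ge2$ and $b\ge(\log n)/k$. Take the complete $b$-ary tree with $m+1$ levels. The root has weight 1. A node at depth $i\ge1$ that is the $j$-th child from the right has weight $2^{b(i-1)+j}$.

Each $S_i$ is a sum of distinct powers of two smaller than $w(v_i)$, and $S_1=0$. Hence each of the $b^m$ leaves has cost at most $m$. Also $W\le2b^m2^{bm}\le2\cdot4^{bm}\le2\sqrt n$. Lemma 3 applies for large $n$, and gives $\frac18(b/e^8)^m$. ∎

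An unbalanced tree uses its weight more economically, and nearly matches Theorem 2.

**Theorem 5.** *For every $0<\varepsilon<1/2$ there is a constant $C_\varepsilon$ with the following property. For large $n$ and $C_\varepsilon\log n\le k\le n$, there is a two-class planar set of $n$ points, with at most $k$ border points, on which the first pass selects at least $\sqrt{kn}/n^\varepsilon$ points in expectation.*

*Proof.* Fix an integer $b\ge e^{32/\varepsilon}$. Let $T_0$ be a single node of *rank* 0. To build $T_j$, take a path of $b$ nodes of rank $j$, each the right child of the previous one. Give each of them a copy of $T_{j-1}$ as its left subtree. In $T_m$, give weight $b^{m-j}$ to the nodes of rank $j$. This tree has $bm+1$ levels, $b^m$ leaves, and total weight
$$b^{2m}+\sum_{j=1}^mb^{2(m-j)+1}\le2b^{2m}.$$

A path from the root acquires a right sibling only when its rank drops, and that sibling has the previous rank. So $S_i=0$ at rank $m$, and $S_i\le2b^{m-j-1}$ at rank $j<m$. At most $bm$ nodes contribute to the cost, each at most $2/b$. Thus every leaf has cost at most $2m$.

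Take the largest $m$ with $12800(bm+1)^5b^{2m}\le n$. Then $b^m=\Omega_\varepsilon(\sqrt n/\log^{5/2}n)$. Lemma 3 gives a set with at most $C_\varepsilon\log n$ border points and expected selection size at least
$$\tfrac18b^me^{-16m}\ge\tfrac18b^{m(1-\varepsilon/2)}\ge n^{1/2-\varepsilon/2}.$$

For general $k$, let $u=\lfloor k/(C_\varepsilon\log n)\rfloor$. Take $u$ such sets, of sizes $\lfloor n/u\rfloor$ or $\lceil n/u\rceil$ summing to $n$. These sizes tend to infinity with $n$. We may assume that the points of each set have distinct first coordinates. Translate the $j$-th set by $(2^jD,0)$, for a huge $D$.

By the ring argument, a Delaunay edge between two sets has its endpoints in their outermost rings or beyond. Swapping labels within a set if needed, all such points have the same class. So there are at most $k$ border points.

Once a set contains a selected point, the other sets do not affect it. Before then, either $R$ is empty or all its points have the same nearest neighbor in $R$. In both cases, its anchor $a_1$ or $a_2$ is misclassified. The proof of Lemma 3 therefore applies to each set, and the expected total is at least $u\lfloor n/u\rfloor^{1/2-\varepsilon/2}\ge\sqrt{kn}/n^\varepsilon$. ∎

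### 2.3 What about the later passes?

We now bound the complete algorithm on an arbitrary training set. The *parent* of a selected point $y$ is its nearest neighbor in $R$ just before its selection. This defines a tree rooted at the first selected point. We use three observations.

- **Separation.** If $x$ is selected before $y$, then $\|x-y\|\ge\mathsf d_{\rm ne}(y)$.
- **Promptness.** A point is misclassified from the selection of its parent until its own. So it is selected at its first visit after its parent's selection, in the same pass or the next.
- **Deletion.** For $X\subseteq P$, the run on $P\setminus X$ is independent of the visit times of $X$. It agrees with the true run until the latter selects a point of $X$.

Let $\eta=100^{-d}$. A selected point $p$, with $q=\mathrm{ne}(p)$ and $r=\mathsf d_{\rm ne}(p)$, is of one of three types:

- It is *crowded* if some NE point $q'$ satisfies $\eta r/4<\|q-q'\|\le4r$.
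- It is a *pioneer* if it is not crowded, and every point selected before it is at distance greater than $\eta r$ from $q$.
- Otherwise, it is a *follower*.

**Lemma 6.** *There are $O(\kappa)$ crowded points.*

*Proof.* We use a well-separated pair decomposition of the NE points [2]. It consists of $O(\kappa)$ pairs of subsets $\{A,B\}$, where the diameters of $A$ and $B$ are at most their distance $\ell$. Any two distinct NE points lie on opposite sides of some pair.

Charge a crowded point to the pair separating $q$ and $q'$. Then $\ell\le\|q-q'\|\le3\ell$, so $\ell/4\le r\le12\ell/\eta$. The points charged to one pair lie in a ball of radius $O(\ell)$. By separation, they are pairwise at least $\ell/4$ apart, so there are $O(1)$ of them. ∎

**Lemma 7.** *No proper descendant of a follower lies in its chain. Hence, a path from the root contains at most $K$ followers.*

*Proof.* Let $p$ be a follower, and normalize so that $q=0$ and $r=1$. Some point $z$ with $\|z\|\le\eta$ was selected before $p$. Every NE point has norm at most $\eta$ or greater than 4. Suppose that a proper descendant $p'$ lies in the chain of $p$. Then $\|p'\|<0.6$ by Lemma 1.

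Consider a point $y\ne p$ on the path from $p$ to $p'$ with $\|y\|\le1$, and let $x$ be its parent. Since $x$ and $y$ are enemies,
$$\mathsf d_{\rm ne}(x)\le\|x-y\|\le\|z-y\|\le\|y\|+\eta.$$
Thus $\|\mathrm{ne}(x)\|\le\|y\|+2\|x-y\|<4$, which forces $\|\mathrm{ne}(x)\|\le\eta$. It follows that $\|x\|\le\|y\|+2\eta$.

Walking back from $p'$ to $p$, we therefore meet at least $0.2/\eta>5^d$ points with norms in $[0.6,1)$. Their NE distances exceed $1/2$, so they are pairwise at least $1/2$ apart. By volume, the unit ball contains at most $5^d$ such points, a contradiction. ∎

Counting pioneers requires randomness. Under a single shuffle, later passes reuse an order that has already shaped $R$. The next lemma holds despite this dependence.

**Lemma 8.** *Fix $I\subset P$ and $p\in P\setminus I$. The probability that $p$ is selected at a moment when all of $I$ is misclassified is at most $1/(|I|+1)$.*

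*Proof.* Let $J$ be the set of times at which the run without $I\cup\{p\}$ misclassifies all of $I\cup\{p\}$. Suppose that the event occurs at time $t$. No point of $I\cup\{p\}$ was selected earlier, so the two runs agree before $t$, and $t\in J$. A point of $I\cup\{p\}$ visited at an earlier time of $J$ would have been selected.

Hence $p$ is the first point of $I\cup\{p\}$ to be visited during $J$. The visit schedules of these points are independent, identically distributed, and independent of $J$. The bound follows by symmetry. ∎

Fix an NE point $q$ as the origin, and let $g=\lceil\log(2/\eta)\rceil$. For $i\in\mathbb Z$, *shell* $i$ consists of the points with norms in $[2^i,2^{i+1})$. Say that shell $i$ *turns* if some point $y$ in it is selected at a moment when all points of $P$ of norm less than $2^{i-g}$ are assigned a common class $c$, different from the class of $y$.

**Lemma 9.** *The expected number of shells around $q$ that turn is $O(\log n)$.*

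*Proof.* Independently of the run, form a set $G$ of classes by including each class with probability $1/2$. If shell $i$ turns, fix a witness $(y,c)$. With probability $1/4$, the class of $y$ is in $G$ and $c$ is not. Call such a turn *detected*.

Now fix $G$. Let $I_i$ be the set of points with class in $G$ and norm less than $2^i$, and let $N_i=|I_i|$. In a detected turn, a point of $I_{i+1}\setminus I_i$ is selected while all of $I_{i-g}$ is misclassified. By Lemma 8, this has probability at most
$$\min\left\{1,\frac{N_{i+1}-N_{i-g}}{N_{i-g}+1}\right\}\le\log\frac{N_{i+1}+1}{N_{i-g}+1},$$
where we used $\min\{1,x\}\le\log(1+x)$ for $x\ge0$. The sum over $i$ telescopes to at most $(g+1)\log(n+1)$. The expected number of turning shells is at most four times this. ∎

**Lemma 10.** *The expected number of pioneers is $O(\kappa\log n)$.*

*Proof.* Fix a chain, with its NE point at the origin, and a constant integer $h$ with $0.6^h\le\eta^2$. Split the pioneers of the chain, in order of selection, into blocks of $3h+2$. We show that each complete block makes a different shell turn. Lemma 9, summed over the $K$ chains, then gives the result.

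Number the pioneers $p_0,p_1,\dots$ from the start of a block, and let $r_j=\|p_j\|$. By Lemma 1, $r_{j+h}\le\eta^2r_j$. Every point selected before $p_j$ has norm greater than $\eta r_j$.

Call a selected point $s$ a *leap* if all points selected before it have norm at least $(1+4\eta)\|s\|$. We claim that some selection from $p_0$ to $p_h$, inclusive, is a leap. It need not belong to the chain.

During this period, the smallest norm in $R$ drops from above $\eta r_0$ to below $\eta r_0/2$. Without a leap, at least $\lfloor\ln2/(4\eta)\rfloor>9^d$ selected points would have norms in $[\eta r_0/2,\eta r_0]$. Since $p_0$ is not crowded, their NE distances are at least $\eta r_0/4$, and so are their pairwise distances. By volume, there are at most $9^d$ such points. This proves the claim.

Let $s$ be such a leap, with class $c$ and norm $\sigma$. Then $\eta r_{h+1}<\sigma\le r_0$. Hence $p_{2h+1}$ lies in the ball $B$ of radius $\eta\sigma$ about the origin.

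Let $y$ be the first point selected after $s$ that has norm less than $(1+4\eta)\sigma$ and class other than $c$. Until such a point is selected, every point of $B$ is within $(1+\eta)\sigma$ of $s$, and at least $(1+3\eta)\sigma$ from all selected points of other classes. So all of $B$ is assigned class $c$.

If no such point precedes $p_{2h+1}$, then $p_{2h+1}$ is one, since it is misclassified when selected. Thus $y$ exists, and
$$\eta r_{2h+2}<\|y\|<2\sigma\le2r_0.$$
If $y$ lies in shell $i$, then $2^{i-g}<\eta\sigma$, so this shell turns. The point $y'$ obtained from any later block has norm less than $2r_{3h+2}\le2\eta^2r_{2h+2}<\|y\|/2$. It therefore lies in a different shell. ∎

**Theorem 11.** *In expectation, shuffled CNN makes $O(\kappa\log n)$ passes and selects $O(\kappa\sqrt{n\log n})$ points.*

*Proof.* Let $Q\le n$ be the last pass that selects a point. By promptness, the path from the root to this point contains a point from each of the first $Q$ passes. Lemmas 6, 7 and 10 give $\mathbb E[Q]=O(\kappa\log n)$. By Theorem 2 and Jensen's inequality,
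$$\mathbb E|R|\le6\sqrt{Kn\,\mathbb E[Q]}+n^24^{-\sqrt n}=O(\kappa\sqrt{n\log n}).\qquad∎$$

For small $\kappa$, we do better by bounding the degrees of the tree.

**Lemma 12.** *With probability $1-O(1/n)$, every selected point has $O(\log^2n)$ children in each chain.*

*Proof.* The waiting time from a fixed time $t$ to the next visit of a given point has a non-increasing density, bounded by 1 and supported in $(0,2)$. With one shuffle, it is uniform in $(0,1)$. With reshuffling, the density is 1 until the current pass ends, and then equals the fractional part of $t$ for one more pass.

The *delay* of a child is the time between its parent's selection and its own. By promptness, it is the child's waiting time from its parent's selection. Let $\lambda=\lceil4\log n\rceil$.

Fix $s,x\in P$. Let $X$ consist of the points in the chain of $x$ whose NE distance is at most $\mathsf d_{\rm ne}(x)$. If $x$ is a child of $s$, then no point of $X$ is selected before $x$, by Lemma 1. So the run without $X$ agrees with the true run until $x$ is selected.

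Condition on the run without $X$. We may assume that it selects $s$, at some time $t$. Then $x$ is a child of $s$ with delay at most $2^{-\lambda}$ with probability at most $2^{-\lambda}$.

Next, fix $\tau\in\{1,1/2,\dots,2^{-\lambda}\}$. Consider the event that $s$ has at least $\lambda$ children in this chain with delays in $(\tau,2\tau]$, of which $x$ is the first. Let $A$ be the set of enemies of $s$ in $X$ whose nearest selected point at time $t+\tau$, in the run without $X$, is $s$. The conditioning determines $A$.

On the event, the two runs agree until $t+\tau$. All of $A$ is then misclassified throughout $(t,t+\tau]$ without being selected, so no point of $A$ is visited in this interval. However, the $\lambda$ children belong to $A$ and have waiting times at most $2\tau$.

Given which points of $A$ have waiting time at most $2\tau$, each of them independently has waiting time at most $\tau$ with probability at least $1/2$. The event therefore has probability at most $2^{-\lambda}$.

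A union bound over $s$, $x$ and $\tau$ gives failure probability at most $n^2(\lambda+2)2^{-\lambda}=O(1/n)$. Outside these events, every point has at most $\lambda(\lambda+1)$ children per chain. ∎

**Theorem 13.** *Shuffled CNN selects $(\log n)^{O(\kappa)}$ points in expectation.*

*Proof.* If $\kappa>\log n$, then $n<2^\kappa\le(\log n)^\kappa$, so assume $\kappa\le\log n$. The root is not a follower. By Lemma 7, every follower is at most $K$ generations below a crowded point or a pioneer.

On the event of Lemma 12, each such point has $(K\log n)^{O(K)}=(\log n)^{O(\kappa)}$ descendants within $K$ generations. By Lemmas 6 and 10, the expected number of such points is $O(\kappa\log n)$. The complementary event contributes $O(1)$ to the expectation. ∎

## 3 Open problems

We leave two gaps between the upper and lower bounds.

- Is the expected selection size $n^{o(1)}$ whenever $\kappa=o(\log n)$? Theorem 13 gives this for $\kappa=o(\log n/\log\log n)$.
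- For polynomially large $\kappa$, can the later passes select polynomially more than $\sqrt{\kappa n}$ points?
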